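# Termination of the ε-accelerated EM algorithm at saddle points and the price of stopping sooner

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ε-accelerated EM algorithm of Kuroda and Sakakihara [2006. Comput. Statist. Data Anal. 51, 1549–1561] extrapolates an unaltered EM sequence and stops when successive extrapolated values differ by at most δ. It can stop at a saddle point that the EM sequence only passes. We determine how often, for a nondegenerate saddle point of a smooth model with nonsingular missing information and a starting value drawn uniformly from a small neighborhood. Up to a logarithmic factor, the probability for the EM algorithm is of order $\delta^{D}$, where $D$ is an explicit function of the eigenvalues of the EM Jacobian. For the ε-accelerated EM algorithm it is at least of order $\delta^{D-1/2}$, and this exponent is generically exact. We then consider all stopping rules that observe only the EM iterates and their log-likelihoods. Suppose that such a rule stops $s$ times sooner than the EM algorithm at nondegenerate maxima, uniformly under given regularity bounds. Then it stops near the saddle point with probability at least $\delta^{\Gamma/s+o(1)}$, with $\Gamma$ again explicit. For $s\le2$ we construct an accurate rule that attains this exponent. Finally, we fit a two-component normal mixture with unit variances to $N$ overdispersed observations, starting from a random partition. When $\delta^{-2/3}\ll N\ll\delta^{-2}$, with probability tending to one the ε-accelerated EM algorithm returns essentially the one-component fit and the EM algorithm does not.

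*Keywords:* Vector ε algorithm; EM algorithm; Stopping rule; Saddle point; Lower bound

## 1. Introduction

The EM algorithm of Dempster et al. (1977) often converges slowly. Kuroda and Sakakihara (2006) proposed to leave its iterates unchanged, to extrapolate them by the vector ε algorithm of Wynn (1962), and to stop when the extrapolated values settle. Their stated aim was to gain speed while keeping the stability and simplicity of the EM algorithm. They studied the limit of the extrapolated sequence and its speed in the scalar case. Wang et al. (2008) treated vector sequences, and Kuroda et al. (2015) added a restarting procedure. The bounds of Scieur et al. (2016) and Barré et al. (2020) for related extrapolation methods concern attracting fixed points.

Likelihoods for incomplete data also have saddle points, and an EM sequence can converge to one (Murray, 1977; Wu, 1983). For first-order methods, convergence to a strict saddle point from a random start typically has probability zero (Jin et al., 2016; Lee et al., 2019). Such results do not describe the output of an algorithm that stops at a positive tolerance. Seidel et al. (2000) showed empirically that stopping rules affect inference in mixtures. Delahaye and Germain-Bonne (1980) and Trojan (1984) proved lower bounds for acceleration by constructing sequences with a common initial segment, an idea that we also use. We know of no earlier quantitative result on the termination of extrapolation methods at saddle points.

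In this paper, we ask how far the combination of speed and reliability can be improved without altering the EM sequence. At a regular saddle point, as defined in Section 3, we show that the ε-acceleration generically multiplies the probability of a false stop by a factor of order $\delta^{-1/2}$. We also find the best exponent of this probability for every speed-up $s\le2$, among all rules that are guaranteed to achieve that speed-up.

Section 2 gives an identity for the vector ε algorithm. Section 3 describes the setting, and Section 4 states the main results. Section 5 treats two standard models. The longer proofs are in the appendices.

## 2. The vector ε algorithm

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm and $[x]^{-1}=x/\|x\|^2$. For a sequence $\{\theta^{(t)}\}$ in $\mathbb R^d$, put $\Delta^{(t)}=\theta^{(t+1)}-\theta^{(t)}$. With $u=\Delta^{(t)}$ and $v=\Delta^{(t+1)}$ nonzero and distinct, the extrapolated value is

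$$
\dot\theta^{(t)}=\theta^{(t+1)}+\left[[v]^{-1}-[u]^{-1}\right]^{-1}
=\theta^{(t+1)}+\frac{\|u\|^2v-\|v\|^2u}{\|v-u\|^2}. \tag{1}
$$

**Lemma 1.** *For every real $\mu\ne1$,*

$$
\left\|\dot\theta^{(t)}-\frac{\theta^{(t+2)}-2\mu\theta^{(t+1)}+\mu^2\theta^{(t)}}{(1-\mu)^2}\right\|
=\frac{\|v-\mu u\|^2}{(1-\mu)^2\|v-u\|}.
$$

**Proof.** Identify a plane containing $u$ and $v$ with $\mathbb C$, so that $[x]^{-1}=1/\bar x$. The vector on the left is then

$$
\frac{uv}{u-v}-\frac{v-\mu^2u}{(1-\mu)^2}=\frac{(v-\mu u)^2}{(1-\mu)^2(u-v)}.\qquad\square
$$

The identity does not require $\mu<1$. When a sequence moves geometrically away from a point, Eq. (1) returns that point, the antilimit of Shanks (1955). Thus the extrapolated values can stay at a saddle point while the EM sequence leaves it.

## 3. The ε-accelerated EM algorithm near a saddle point

Let $\ell$ be the observed log-likelihood and $\theta^{(t+1)}=M(\theta^{(t)})$ the EM iteration. At a stationary fixed point $\theta^*$, the Jacobian of $M$ is $I_{\rm com}^{-1}I_{\rm mis}$, and $-\nabla^2\ell(\theta^*)=I_{\rm com}-I_{\rm mis}$. Here $I_{\rm com}$ and $I_{\rm mis}$ are the complete and missing information matrices (Dempster et al., 1977).

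We call $\theta^*$ a *regular saddle point* if these relations hold and

- $M$ is $C^2$ and $\ell$ is $C^3$ near $\theta^*$;
- $I_{\rm com}$ and $I_{\rm mis}$ are positive definite;
- $\nabla^2\ell(\theta^*)$ is nonsingular and indefinite.

The eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ of the Jacobian then differ from 1, and $\lambda_1>1>\lambda_d$. Put $\Lambda=\operatorname{diag}(\lambda_j)$. Choose $V$ with $V^TI_{\rm mis}V=I$ and $V^TI_{\rm com}V=\Lambda^{-1}$, and write $\theta=\theta^*+Vz$. In these coordinates the EM map and the log-likelihood are

$$
F(z)=\Lambda z+R(z),\quad R(z)=O(|z|^2),\qquad
\ell=\ell(\theta^*)-\tfrac12z^T(\Lambda^{-1}-I)z+O(|z|^3). \tag{2}
$$

Fix a small $r>0$ and draw $z^{(0)}$ uniformly from $U=\{|z|\le r\}$. With probability one the EM sequence leaves $U$; see Eq. (6).

A *rule* decides, after each iteration $n$, whether to stop and what to return. Its decision is a measurable function of the tolerance $\delta$, the iterates $\theta^{(0)},\dots,\theta^{(n)}$ and their log-likelihoods. This includes the Aitken criterion of Böhning et al. (1994). The two rules of main interest are:

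*EM rule:* Stop when $|\theta^{(n)}-\theta^{(n-1)}|\le\delta$ and return $\theta^{(n)}$.

*ε rule:* Stop when $|\dot\theta^{(n-2)}-\dot\theta^{(n-3)}|\le\delta$ and return $\dot\theta^{(n-2)}$.

The second is the algorithm of Kuroda and Sakakihara (2006). A rule is *trapped* if it stops before the EM sequence has left $U$. We denote the probability of this event by $P(\delta)$, and by $P_{\rm EM}(\delta)$ and $P_\varepsilon(\delta)$ for the two rules above.

Call $m\in\{1,\dots,d-1\}$ a *cut* if $\lambda_{m+1}<\min(\lambda_m,1)$. With minima taken over cuts, define

$$
A_m=\frac{\log(\lambda_1\cdots\lambda_m)}{\log(1/\lambda_{m+1})},\qquad
D=\min\Big\{d,\ \min_m(m+A_m)\Big\},\qquad
\Gamma=\min_m(2m+A_m).
$$

The number $D$ is the Lyapunov dimension of the saddle point (Kaplan and Yorke, 1979). Throughout, $L=\log(1/\delta)$, and $c$ and $C$ denote positive constants that do not depend on $\delta$.

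## 4. Termination at a saddle point

**Theorem 2.** *Let $\theta^*$ be a regular saddle point and let $r$ be small enough. For all small $\delta$, the following hold.*

(i) $c\,\delta^D\le P_{\rm EM}(\delta)\le C\delta^DL$.

(ii) $P_\varepsilon(\delta)\ge c\,\delta^{D-1/2}$.

(iii) *Suppose that the $\lambda_i$ are distinct and that $b_i=\frac12\,\partial^2R_i/\partial z_i^2\,(0)\neq0$ for every $i$. Then $P_\varepsilon(\delta)\le C\delta^{D-1/2}L$. Moreover, when the ε rule is trapped, its output is almost surely within $C\delta$ of $\theta^*$.*

*The factors $L$ can be dropped if none of the products $\lambda_1\cdots\lambda_m$, $1\le m\le d$, equals 1.*

**Proof.** See Appendix B.

Part (i) is a benchmark. It is a form of a volume computation familiar in dynamical systems (Bowen and Ruelle, 1975; Grebogi et al., 1988). Under the generic conditions of the theorem, parts (ii) and (iii) give

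$$
P_\varepsilon(\delta)\asymp\delta^{-1/2}P_{\rm EM}(\delta),
$$

whatever the dimension and the eigenvalues. A simple safeguard can remove part of this loss.

**Corollary 3.** *Under the assumptions of Theorem 2(iii), let $d=2$ and $\lambda_1\lambda_2<1$. If the ε rule is allowed to stop only when $\|\Delta^{(n-2)}\|\le\|\Delta^{(n-3)}\|$, then $P(\delta)\le C\delta^{\Gamma/2}$.*

**Proof.** See Appendix B.

Here $D-\frac12<\Gamma/2<D$, so this bound is still larger than $P_{\rm EM}$. To see whether a better rule could close the gap, we need a notion of guaranteed speed.

**Definition 4.** For $K\ge2$, let $\mathcal M(K)$ be the set of EM sequences in $\mathbb R^d$, from any model, that converge to a point $\theta^\infty$ and have the following properties. The Jacobian $J$ of the EM map at $\theta^\infty$ has norm at most $K$ and real nonnegative eigenvalues. Its largest eigenvalue $\rho$ lies in $[1/K,1-1/K]$. The errors $e^{(t)}=\theta^{(t)}-\theta^\infty$ satisfy

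$$
\|e^{(t)}\|\le K\min\{\rho^t,\|\Delta^{(t)}\|\},\qquad
\|e^{(t+1)}-Je^{(t)}\|\le K\|e^{(t)}\|^2. \tag{3}
$$

A rule has *speed-up $s$* if, for every $K$ and $\kappa>0$ and all $\delta<\delta_0(K,\kappa)$, it stops on every member of $\mathcal M(K)$ within

$$
(1+\kappa)\frac{L}{s\log(1/\rho)}
$$

iterations. It is *accurate* if, for all $\delta<\delta_0(K)$, its output on every member is within $\delta$ of $\theta^\infty$.

The second inequality in (3) is the expansion (5) of Kuroda and Sakakihara (2006), with its constant made explicit. Every EM sequence that converges to a nondegenerate maximum, where $M$ is $C^2$ and $\rho>0$, lies in some $\mathcal M(K)$. The EM rule has speed-up 1. In the scalar case Eq. (1) has error $O(\|e^{(t)}\|^2)$, which corresponds to $s=2$.

**Theorem 5.** *Let $\theta^*$ be a regular saddle point and let $r$ be small enough.*

(i) *Every rule with speed-up $s>0$ satisfies $P(\delta)\ge\delta^{\Gamma/s+o(1)}$ as $\delta\to0$.*

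(ii) *For $0<s\le2$, the rule $\mathcal R_s$ below is accurate, has speed-up $s$, and satisfies $P(\delta)\le CL^{d(d+1)}\delta^{\Gamma/s}$ for small $\delta$.*

**Proof.** See Appendix C.

The rule $\mathcal R_s$ uses no information about the model. At iteration $n=t+d+1$, with $t\ge1$, it performs the following steps.

*Size test:* Check that $\|\Delta^{(t)}\|\le\delta^{1/s}/L$.

*Spectral test:* Check that some monic polynomial $q(x)=\sum_{k=0}^dq_kx^k$ with all its roots in $[0,\delta^{1/(st)}]$ satisfies

$$
\Big\|\sum_kq_k\Delta^{(t+k)}\Big\|\le L\|\Delta^{(t)}\|^2.
$$

*Output:* If both tests are passed, stop and return $\sum_kq_k\theta^{(t+k)}/q(1)$, using the lexicographically first such $q$.

The output is a polynomial extrapolation in the manner of Cabay and Jackson (1976). The restriction on the roots is what detects the saddle point.

Thus, for $s\le2$, the product of the speed-up and the best exponent of $P(\delta)$ is the constant $\Gamma$. The proof of part (i) uses the speed requirement only on infinitely differentiable models with strongly concave log-likelihoods.

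**Corollary 6.** *Suppose in addition that $\lambda_1\cdots\lambda_d<1$ and that no product $\lambda_1\cdots\lambda_m$ equals 1. Then $s^*=\Gamma/D$ lies in $(1,2)$. For $1<s<s^*$, the rule $\mathcal R_s$ has speed-up $s$ and is trapped less often than the EM rule, by a power of $\delta$. Every rule with speed-up $s>s^*$, in particular $s=2$, is trapped more often than the EM rule, by a power of $1/\delta$.*

**Proof.** See Appendix C.

## 5. Examples

**Example 1** (*Incomplete bivariate normal data*). The data of Murray (1977) consist of the four complete pairs $(\pm1,\pm1)$ and, for each variable, four observations $2,2,-2,-2$ with the other variable missing. With the means known to be zero, the EM map is

$$
\sigma_{11}\mapsto\frac53+\frac13\left(\sigma_{11}-\frac{\sigma_{12}^2}{\sigma_{22}}+\frac{4\sigma_{12}^2}{\sigma_{22}^2}\right),\qquad
\sigma_{12}\mapsto\frac43\,\sigma_{12}\left(\frac1{\sigma_{11}}+\frac1{\sigma_{22}}\right),
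$$

and symmetrically for $\sigma_{22}$. The point $\sigma_{11}=\sigma_{22}=5/2$, $\sigma_{12}=0$ is a regular saddle point with eigenvalues $16/15$, $1/3$, $1/3$. The only cut is $m=1$, and $A_1=\log(16/15)/\log3\approx0.0587$. Table 1 lists the resulting exponents. The break-even speed-up is $s^*\approx1.94$.

**Table 1.** Exponent of $\delta$ in the probability of being trapped for Murray's data

| Rule | Exponent |
|---|---|
| EM rule | $1+A_1\approx1.059$ |
| ε rule | at most $\frac12+A_1\approx0.559$ |
| Best rule with speed-up 1 | $2+A_1\approx2.059$ |
| Best rule with speed-up 2 | $1+A_1/2\approx1.029$ |

**Example 2** (*Normal mixture started from a random partition*). The probabilities above tend to zero because the starting value is spread over a fixed set. A common way of starting the EM algorithm concentrates it near a stationary point instead, and then a false stop can be the typical outcome.

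Let $X_1,\dots,X_N$ be independent and identically distributed, with finite fourth moment and variance $\sigma^2>1$. We fit the mixture $\pi\,\mathcal N(\mu_1,1)+(1-\pi)\,\mathcal N(\mu_2,1)$ with $\theta=(\pi,\mu_1,\mu_2)$. To obtain $\theta^{(0)}$, we assign the observations to the two components by independent fair coin tosses and perform an M-step. Let $\ell_0$ be the log-likelihood of the one-component fit $\mathcal N(\bar X,1)$.

**Theorem 7.** *Let $N\to\infty$, with $N^{3/2}\delta\to\infty$ and $N^{1/2}\delta\to0$. There is $c>0$ such that, with probability tending to one:*

(i) *the ε rule stops after three EM iterations, with output within $\delta$ of the one-component fit $(\pi^{(0)},\bar X,\bar X)$;*

(ii) *the EM rule does not stop before the log-likelihood exceeds $\ell_0+cN$.*

**Proof.** See Appendix D.

For $\delta=10^{-6}$, the scales $\delta^{-2/3}$ and $\delta^{-2}$ that bound this range are $10^4$ and $10^{12}$. We have not evaluated the accompanying constants.

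## 6. Concluding remarks

Our results do not contradict the convergence theory of the ε-accelerated EM algorithm. They concern the point at which it stops. At a regular saddle point, its stopping rule generically loses a factor $\delta^{-1/2}$ in reliability. At the saddle points covered by Corollary 6, some loss is unavoidable for every rule that halves the number of iterations uniformly.

The lower bound applies to rules that only watch the EM sequence. It does not apply to methods that restart the sequence, perturb it or compute the observed information. The exponents for higher columns of the ε table, and for degenerate saddle points, remain to be determined.

## Appendix A

For a cut $m$, or for $m=d$, write $z=(z_+,z_-)$, where $z_+$ consists of the first $m$ coordinates. Split $\Lambda$ and $R$ in the same way, and put $\mathcal C_m=\{z:|z_-|\le|z_+|\}$. Let $W_t$ be the set of $z^{(0)}$ for which $z^{(0)},\dots,z^{(t)}\in U$. Constants never depend on $t$. Those in pointwise estimates do not depend on $r$ or on the small parameter $\eta$ used below, but those in probability bounds may.

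**Lemma 8.** *If $r$ is small enough, the following hold.*

(a) $F(U\cap\mathcal C_m)\subset\mathcal C_m$.

(b) *On $W_t$ we have $\sum_{k\le t}|z^{(k)}|\le Cr$.*

(c) *The map $z^{(0)}\mapsto(z_+^{(t)},z_-^{(0)})$ is injective on $W_t$, and its Jacobian determinant there is $\asymp(\lambda_1\cdots\lambda_m)^t$.*

**Proof.** Let $w\in\mathcal C_m$ and $w'=(\Lambda+G)w$, where the matrix $G$ is $O(r)$. Then

$$
|w'_+|\ge(\lambda_m-Cr)|w|,\qquad |w'_-|\le(\lambda_{m+1}+Cr)|w|, \tag{4}
$$

the second inequality being void if $m=d$. So nonzero vectors of $\mathcal C_m$ are mapped to nonzero vectors of $\mathcal C_m$. By the mean value theorem, this applies to points of $U$, to differences of such points, and to tangent vectors. This proves (a).

For (b), let $m$ be the number of eigenvalues above 1. While the orbit is outside $\mathcal C_m$, its norm decreases geometrically. Once it is inside, its norm increases geometrically by (4). The sum is therefore bounded by two geometric series with terms at most $r$.

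For (c), two distinct starting points with the same $z_-^{(0)}$ differ by a nonzero vector of $\mathcal C_m$. The same is then true at time $t$, which gives injectivity. Put $Y^{(k)}=\partial z^{(k)}/\partial z_+^{(0)}$. By (4), its upper block $Y_+^{(k)}$ is invertible and $Y^{(k)}(Y_+^{(k)})^{-1}$ is bounded. Hence

$$
Y_+^{(k+1)}=\big(\Lambda_++O(|z^{(k)}|)\big)Y_+^{(k)}. \tag{5}
$$

The required determinant is $\det Y_+^{(t)}$, so (c) follows from (5) and (b). $\square$

By a change of variables, every Borel set $Z\subset\mathbb R^m$ satisfies

$$
\Pr\big(z^{(0)}\in W_t,\ z_+^{(t)}\in Z\big)\le C\operatorname{vol}(Z)\,(\lambda_1\cdots\lambda_m)^{-t}. \tag{6}
$$

Taking $m$ to be the number of eigenvalues above 1 shows that $\Pr(W_t)\to0$.

For lower bounds we solve a boundary value problem of the type used by Shilnikov (1967).

**Lemma 9.** *Let $m$ be a cut, $\lambda=\lambda_{m+1}$, and let $\eta>0$ be small enough. Suppose that*

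$$
|\zeta_1|\le\eta\lambda^{t/2},\qquad |\zeta_j|\le\eta\lambda^t\quad(2\le j\le m),\qquad |\zeta_-|\le\eta.
$$

*Put $y^{(k)}=(\Lambda_+^{k-t}\zeta_+,\Lambda_-^k\zeta_-)$. There is an orbit $z^{(0)},\dots,z^{(t)}$ in $U$ with $z_+^{(t)}=\zeta_+$, $z_-^{(0)}=\zeta_-$ and $|z^{(k)}-y^{(k)}|\le C\eta^2\lambda^k$ for $0\le k\le t$.*

**Proof.** It suffices to solve

$$
z_+^{(k)}=y_+^{(k)}-\sum_{i=k}^{t-1}\Lambda_+^{k-1-i}R_+(z^{(i)}),\qquad
z_-^{(k)}=y_-^{(k)}+\sum_{i=0}^{k-1}\Lambda_-^{k-1-i}R_-(z^{(i)}). \tag{7}
$$

Consider the compact convex set of sequences with $|z^{(k)}-y^{(k)}|\le\eta\lambda^k$ for all $k\le t$. On this set $|z^{(i)}|\le2\eta\lambda^i+\eta\lambda^{t/2}\le r$, so

$$
|R(z^{(i)})|\le C\eta^2\lambda^i(\lambda^i+\lambda^{t-i}).
$$

Each matrix power in (7) has norm at most $\lambda^{k-1-i}$. Both sums are therefore at most $C\eta^2\lambda^k$. For small $\eta$ the right side of (7) maps the set into itself, and Brouwer's theorem gives a solution. $\square$

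For $z\in U\setminus\{0\}$, let $S(z)$ be the value of (1) computed from $z,F(z),F(F(z))$, expressed in the coordinates $z$. The two differences in (1), and their difference, all have size $\asymp|z|$, so $S$ is well defined. Put

$$
G(z)=S(F(z))-S(z),\qquad w_i(z)=\max_{j\ne i}|z_j|.
$$

The ε rule stops at iteration $t+3$, if not earlier, when $|VG(z^{(t)})|\le\delta$.

**Lemma 10.** *Let $r$ be small enough and $z\in U\setminus\{0\}$.*

(a) *For every $i$, we have $|S(z)|+|S(F(z))|\le C(w_i(z)+|z|^2)$.*

(b) *Under the assumptions of Theorem 2(iii), if $|z_i|=|z|$, then $|G(z)|\ge c(w_i(z)+|z|^2)$.*

**Proof.** Put $\mu=\lambda_i$ and $w=w_i(z)$. In Lemma 1 we have $\|v-\mu u\|=O(w+|z|^2)$ and $\|v-u\|\asymp|z|$. Hence

$$
S(z)=\frac{(\Lambda-\mu I)^2z+(\Lambda-2\mu I)R(z)+R(F(z))}{(1-\mu)^2}+O\left(\frac{w^2}{|z|}+|z|^3\right). \tag{8}
$$

Since $w\le|z|$, $w_i(F(z))=O(w+|z|^2)$ and $|F(z)|\asymp|z|$, this proves (a).

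For (b), first suppose that $w\le\gamma|z|$, where $\gamma$ is a small constant. We have $R_i(z)=b_iz_i^2+O(|z|w)+o(|z|^2)$. Applying (8) at $z$ and at $F(z)$ gives

$$
G_j(z)=\frac{(\lambda_j-1)(\lambda_j-\mu)^2}{(1-\mu)^2}\,z_j+O(\gamma w+|z|^2)\qquad(j\ne i),
$$

$$
G_i(z)=b_i\mu(\mu+1)z_i^2+O((\gamma+r)w)+o(|z|^2).
$$

Thus, with constants independent of small $\gamma$ and $r$,

$$
|G|\ge c_1w-C_1|z|^2,\qquad |G|\ge c_2|z|^2-C_2(\gamma+r)w.
$$

Multiply the first inequality by $c_2/(2C_1)$ and add the second. This proves (b) in the present case if $\gamma$ and $r$ are small. Fix such a $\gamma$.

Now suppose that $w>\gamma|z|$. Let $S_0$ and $G_0$ be the functions $S$ and $G$ for the linear map $z\mapsto\Lambda z$. The last expression in (1) is homogeneous of degree one and smooth where $u\ne v$. Hence $G(z)=G_0(z)+O(|z|^2)$, and $G_0$ is homogeneous and continuous away from 0. It suffices to show that $G_0(z)\ne0$ whenever $z$ has at least two nonzero coordinates. Compactness then gives $|G(z)|\ge c|z|$ for small $r$.

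Substitution in (1) gives $S_0(z)=p_z(\Lambda)z$, where

$$
p_z(x)=\frac{\|V(xI-\Lambda)(\Lambda-I)z\|^2}{Q(z)},\qquad Q(z)=\|V(\Lambda-I)^2z\|^2.
$$

So the $j$th coordinate of $G_0(z)$ is $h(\lambda_j)z_j$, where $h(x)=xp_{\Lambda z}(x)-p_z(x)$. The polynomial $h$ has degree exactly three, and $h(1)=0$. Hence $G_0(z)=0$ allows at most two nonzero coordinates. If there are two, say $j$ and $k$, then $h(\lambda_j)=h(\lambda_k)=0$ reads

$$
\lambda_j\lambda_k^2=\frac{Q(\Lambda z)}{Q(z)}=\lambda_k\lambda_j^2.
$$

This is impossible for distinct positive eigenvalues. $\square$

## Appendix B

**Proof of Theorem 2.** We may assume that $z^{(0)}\ne0$. Then no iterate is zero while the orbit stays in $U$. Put

$$
f(\tau)=\sum_{j=1}^d\max\{0,\,1+\tau\log\lambda_j\},\qquad\tau\ge0.
$$

This function is convex and piecewise linear, and it tends to infinity. We have $f(0)=d$. Its breakpoints are $\tau=1/\log(1/\lambda_{m+1})$ for the cuts $m$. At such a point its value is $m+A_m$ and its right slope is $\log(\lambda_1\cdots\lambda_m)$. Hence $\min f=D$.

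*Upper bounds.* If the EM rule is trapped, then $z^{(0)}\in W_t$ and $|z^{(t)}|\le C\delta$ for some $t$. For this $t$, let $m$ be the number of $j$ with $\lambda_j^t>\delta$. It is a cut or equals $d$. By (6), the event has probability at most

$$
C\prod_{j\le m}\delta\lambda_j^{-t}=C\delta^{f(t/L)}.
$$

The sum over $t$ is $O(\delta^DL)$. If no slope of $f$ vanishes, the terms decrease geometrically on each side of the minimum, and the sum is $O(\delta^D)$.

Under the assumptions of (iii), if the ε rule is trapped at iteration $t+3$, then Lemma 10(b) gives an index $i$ with

$$
|z_i^{(t)}|\le C\delta^{1/2},\qquad |z_j^{(t)}|\le C\delta\quad(j\ne i). \tag{9}
$$

For each $t$ and $i$, the bound from (6) is at most $C\delta^{-1/2}$ times the previous one. Summation proves the upper bound in (iii). The statement about the output follows from Lemma 10(a).

*Lower bounds.* Fix a small $\eta$. By Lemma 10(a), the ε rule is trapped if $z^{(0)}\in W_t$ and

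$$
|z_1^{(t)}|\le\eta\delta^{1/2},\qquad |z_j^{(t)}|\le2\eta\delta\quad(j\ge2). \tag{10}
$$

Indeed, the next three iterates remain in $U$, and the rule has stopped by iteration $t+3$.

If $D=d$, take $t=0$. The event (10) then has probability at least $c\,\delta^{d-1/2}$.

Otherwise $D=m+A_m$ for a cut $m$. Put $\lambda=\lambda_{m+1}$ and $t=\lceil L/\log(1/\lambda)\rceil$, so that $\lambda\delta<\lambda^t\le\delta$. Every orbit supplied by Lemma 9 satisfies (10). The admissible $\zeta$ fill a box of volume $\asymp\delta^{m-1/2}$. By Lemma 8(c), the corresponding starting points have probability at least

$$
c\,\delta^{m-1/2}(\lambda_1\cdots\lambda_m)^{-t}\asymp\delta^{m+A_m-1/2}.
$$

This proves (ii). The same argument with $|z_1^{(t)}|\le\eta\delta$ proves the lower bound in (i). $\square$

**Proof of Corollary 3.** Suppose that (9) holds with $i=1$ and $|z_1^{(t)}|\ge C'\delta$. Then

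$$
\|\Delta^{(t+1)}-\lambda_1\Delta^{(t)}\|\le C\delta,\qquad \|\Delta^{(t)}\|\ge cC'\delta.
$$

For large $C'$ the safeguard forbids stopping. So a trapped orbit has $|z_1^{(t)}|\le C\delta$ and $|z_2^{(t)}|\le C\delta^{1/2}$ for some $t$.

Apply (6) with $m=2$ while $\lambda_2^t\ge\delta^{1/2}$, and with $m=1$ afterwards. The bounds are $C\delta^{3/2}(\lambda_1\lambda_2)^{-t}$ and $C\delta\lambda_1^{-t}$. The first increases geometrically and the second decreases geometrically. At the switching time both are of order $\delta^{1+A_1/2}=\delta^{\Gamma/2}$. $\square$

## Appendix C

**Proof of Theorem 5(i).** We find many orbits near the saddle point whose first $t$ iterations also arise in a model with a strongly concave log-likelihood.

Choose a cut with $2m+A_m=\Gamma$ and put $\lambda=\lambda_{m+1}$. Fix $\kappa>0$ and a small $\eta$, and let

$$
t=\left\lceil\frac{(1+\kappa)L}{s\log(1/\lambda)}\right\rceil.
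$$

*The orbits.* Apply Lemma 9 to all $\zeta$ with

$$
|\zeta_+|\le\eta^2\lambda^{2t},\qquad |\zeta_-|\le\eta,\qquad \zeta_{m+1}\ge\eta/2.
$$

By Lemma 8(c), the starting points have probability at least

$$
c\,\lambda^{2mt}(\lambda_1\cdots\lambda_m)^{-t}=c\,\lambda^{\Gamma t}\asymp\delta^{(1+\kappa)\Gamma/s}. \tag{11}
$$

For $0\le k\le t$, each of these orbits satisfies

$$
|z^{(k)}|\le2\eta\lambda^k,\qquad
z_{m+1}^{(k)}=\zeta_{m+1}\lambda^k(1+O(\eta)),\qquad
|z_+^{(k)}|\le C\eta^2\lambda^{2k}. \tag{12}
$$

The last bound follows by inserting the first into (7).

*An EM map with the same orbit.* Fix one such orbit. Let $\tilde\Lambda$ be obtained from $\Lambda$ by replacing $\lambda_1,\dots,\lambda_m$ with $\lambda$. Put

$$
z^{(-1)}=\tilde\Lambda^{-1}z^{(0)},\qquad \xi_k=z^{(k+1)}-\tilde\Lambda z^{(k)}\quad(-1\le k<t).
$$

By (2) and (12), $|\xi_k|\le C\eta^2\lambda^{2k}$.

Consider the Euclidean balls with centers $z^{(k)}$ and radii $r_k=(1-\lambda)\eta\lambda^k/16$, for $-1\le k\le t$. By (12), their projections on the $(m+1)$th axis are disjoint intervals in $(0,\infty)$, which move toward 0 as $k$ increases. Let $\psi$ be a smooth function that is supported in the unit ball and equals 1 near 0. For numbers $a_k=O(\eta^3\lambda^{3k})$, to be chosen below, define

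$$
B(z)=\tfrac12z^T\tilde\Lambda z+\sum_{k=-1}^{t-1}\big(a_k+\xi_k^T(z-z^{(k)})\big)\,\psi\!\left(\frac{z-z^{(k)}}{r_k}\right).
$$

Then $\nabla B(z^{(k)})=z^{(k+1)}$ for $-1\le k<t$, and $\nabla B(z)=\tilde\Lambda z$ near 0. Since the supports are disjoint, $\nabla^2B=\tilde\Lambda+O(\eta)$ everywhere. The third derivatives of $B$ are bounded independently of $t$ and $\zeta$. For small $\eta$, the eigenvalues of $\nabla^2B$ lie in a fixed compact subinterval of $(0,1)$.

Let $B^*$ be the convex conjugate of $B$, and put $\tilde\ell(z)=\frac12\|z\|^2-B^*(z)$. This function is smooth and strongly concave, with maximum at 0.

Let $Y$ have density proportional to $\exp\tilde\ell(z-\alpha y)$, where $\alpha>0$ is known, and suppose that $Y=0$ is observed. Choose $\alpha$ so that the log-likelihood is $\tilde\ell(z)+\ell(\theta^*)$. As missing data, take an independent $\mathcal N(z,I)$ vector. Up to terms free of $z$, the E-step at $z'$ gives

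$$
\tilde\ell(z)-\tfrac12\|z-z'\|^2=z^Tz'-B^*(z),
$$

which is maximized at $z=\nabla B(z')$. This is the proximal form of the EM algorithm (Chrétien and Hero, 2000). The new model therefore has the same iterates $z^{(0)},\dots,z^{(t)}$.

*The log-likelihood values.* For $w=z^{(k+1)}$ we have $B^*(w)=w^Tz^{(k)}-B(z^{(k)})$, and hence

$$
\tilde\ell(w)=-\tfrac12w^T(\tilde\Lambda^{-1}-I)w+\tfrac12\xi_k^T\tilde\Lambda^{-1}\xi_k+a_k.
$$

Compare this with (2). Replacing $\Lambda$ by $\tilde\Lambda$ changes the quadratic form by $O(|w_+|^2)=O(\eta^4\lambda^{4k})$. So a choice of $a_k=O(\eta^3\lambda^{3k})$ makes the two log-likelihoods agree at $z^{(k+1)}$, for every $-1\le k<t$.

*Conclusion.* From time $t$ on, the new EM sequence stays outside the supports of the added terms and follows the linear map $\tilde\Lambda$. Its errors are thus $O(\lambda^k)$ for all $k$. The map $\nabla B$ is a uniform contraction with bounded second derivatives, which gives the other bounds in (3). In the parameter $\theta=\theta^*+Vz$, the sequence therefore belongs to $\mathcal M(K)$, with $\rho=\lambda$ and with $K$ independent of $\delta$ and $\zeta$.

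For small $\delta$, a rule with speed-up $s$ must stop on this sequence by iteration $t$. Until then it receives the same information as on the original orbit, so it is trapped on that orbit. Now use (11) and let $\kappa\to0$. $\square$

**Proof of Theorem 5(ii).** *Speed and accuracy.* On $\mathcal M(K)$, uniformly over monic $q$ of degree $d$ with roots in $[0,1]$, the bounds (3) give

$$
\sum_kq_ke^{(t+k)}=q(J)e^{(t)}+O(\|\Delta^{(t)}\|^2),
$$

$$
\sum_kq_k\Delta^{(t+k)}=(J-I)q(J)e^{(t)}+O(\|\Delta^{(t)}\|^2). \tag{13}
$$

Let $t_1=\lceil(L/s+2\log L)/\log(1/\rho)\rceil$. For small $\delta$, the size test is passed at $t_1$. Also $\rho\le\delta^{1/(st_1)}$, so by (13) the characteristic polynomial of $J$ passes the spectral test. Hence the rule stops with some $t\le t_1$, and it has speed-up $s$.

At that time, the roots of $q$ are at most $\delta^{1/(st_1)}\le1-1/(2K)$ for small $\delta$, so $q(1)\ge(2K)^{-d}$. The matrix $(J-I)^{-1}$ is bounded in terms of $K$ and $d$. By the two displayed estimates, the error of the output is

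$$
O(L\|\Delta^{(t)}\|^2)=O(\delta^{2/s}/L).
$$

This is at most $\delta$ when $s\le2$ and $\delta$ is small.

*Probability of being trapped.* Suppose that $z^{(0)}\neq0$ and that the rule is trapped at iteration $t+d+1$. The expansion (13) also holds near the saddle point, with $\Lambda$ in place of $J$. The two tests therefore give

$$
0<|z^{(t)}|\le C\delta^{1/s},\qquad |q(\lambda_j)z_j^{(t)}|\le CL|z^{(t)}|^2\quad\text{for all }j.
$$

Let $m$ be the number of eigenvalues above $\delta^{1/(st)}+1/L$. For small $\delta$ these include all eigenvalues above 1. For $j\le m$ we have $|q(\lambda_j)|\ge L^{-d}$, and so

$$
|z_+^{(t)}|\le CL^{d+1}|z^{(t)}|^2<|z^{(t)}|. \tag{14}
$$

It follows that $m<d$, that $m$ is a cut, and that $z^{(t)}\notin\mathcal C_m$. Put $\lambda=\lambda_{m+1}$. The inequality $\lambda\le\delta^{1/(st)}+1/L$ yields

$$
t\ge\frac{L}{s\log(1/\lambda)}-C. \tag{15}
$$

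By Lemma 8(a), no earlier iterate lies in $\mathcal C_m$. Thus $|z^{(k+1)}|\le(\lambda+C|z^{(k)}|)|z^{(k)}|$ for $k<t$, and Lemma 8(b) gives $|z^{(t)}|\le C\lambda^t$. By (14),

$$
|z_+^{(t)}|\le CL^{d+1}\lambda^{2t}.
$$

By (6), this event has probability at most $CL^{d(d+1)}\lambda^{(2m+A_m)t}$. Since $2m+A_m\ge\Gamma>0$, summing over the cuts and over the $t$ that satisfy (15) gives $CL^{d(d+1)}\delta^{\Gamma/s}$. $\square$

**Proof of Corollary 6.** The definitions give $\Gamma>D$. The function $f$ of Appendix B has initial slope $\log(\lambda_1\cdots\lambda_d)<0$, and none of its slopes is zero. Its minimum is therefore attained at a breakpoint with positive right slope. For the corresponding cut, $D=m+A_m$ and $A_m>0$. Hence $\Gamma\le2m+A_m<2D$. The remaining statements follow from Theorems 2(i) and 5. $\square$

## Appendix D

**Proof of Theorem 7.** Put $x_i=X_i-\bar X$. We use $\langle\cdot\rangle$ for the average over $i$, and write $\nu=\langle x^2\rangle$. With probability tending to one, $\nu$ is close to $\sigma^2$ and $\langle x^4\rangle$ is bounded. We work on this event.

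Every M-step gives $\pi\mu_1+(1-\pi)\mu_2=\bar X$. With $p=\pi-\frac12$ and $y=\mu_1-\mu_2$, the iterates therefore have the form

$$
\theta=\big(\pi,\ \bar X+(1-\pi)y,\ \bar X-\pi y\big).
$$

The EM map is

$$
p'=\langle\omega\rangle-\tfrac12,\qquad
y'=\frac{\langle\omega x\rangle}{\langle\omega\rangle(1-\langle\omega\rangle)},\qquad
\operatorname{logit}\omega_i=\operatorname{logit}\pi+yx_i+py^2.
$$

This map is odd in $(p,y)$, fixes the line $y=0$ pointwise, and has Jacobian $\operatorname{diag}(1,\nu)$ at the origin. Its derivatives up to order three are bounded near the origin in terms of $\langle x^4\rangle$. Consequently

$$
|p'-p|+|y'-\nu y|\le C|y|(p^2+y^2). \tag{16}
$$

By the central limit theorem, $p^{(0)}=O_P(N^{-1/2})$, and $\sqrt N\,y^{(0)}$ converges in distribution to $\mathcal N(0,4\sigma^2)$.

*Proof of (i).* Put $\bar\theta=(\pi^{(0)},\bar X,\bar X)$. For $t\le3$, Eq. (16) gives

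$$
\theta^{(t)}=\bar\theta+\nu^ty^{(0)}\big(0,\ 1-\pi^{(0)},\ -\pi^{(0)}\big)+O_P(N^{-3/2}).
$$

Apply Lemma 1 with $\mu=\nu$ at $t=0$ and $t=1$. The linear combination in that lemma equals $\bar\theta+O_P(N^{-3/2})$. The right side is $O_P(N^{-5/2})$, because $\|v-\nu u\|=O_P(N^{-3/2})$ and $1/\|v-u\|=O_P(N^{1/2})$. Thus both $\dot\theta^{(0)}$ and $\dot\theta^{(1)}$ equal $\bar\theta+O_P(N^{-3/2})$. Since $N^{3/2}\delta\to\infty$, this proves (i).

*Proof of (ii).* Fix a small $r>0$. With probability tending to one, $|p^{(0)}|\le r/2$ and $0<|y^{(0)}|\le r$. While $|p|,|y|\le r$, Eq. (16) gives

$$
(1+c_0)|y|\le|y'|\le2\sigma^2|y|,\qquad |p'-p|\le Cr^2|y|,
$$

where $c_0>0$ does not depend on $r$. The total change in $p$ is therefore $O(r^3)$. So the orbit reaches a point with $|p|\le r$ and $r<|y|\le2\sigma^2r$.

Each step up to that point has size at least $c_0|y^{(0)}|/2$. This exceeds $\delta$ with probability tending to one, since $N^{1/2}\delta\to0$. Finally, Taylor expansion in $y$ gives

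$$
\frac{\ell-\ell_0}{N}=\tfrac12\pi(1-\pi)(\nu-1)y^2+O(|y|^3).
$$

For small $r$, this is bounded below by a positive constant at the point reached. Later EM iterations do not decrease the likelihood. $\square$
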